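\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\title{Regularized coordinate minimization without differentiability: sharp rates and application to vector quantized matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lupu, Samoila, Florea and Necoara proved an $\mathcal O(1/K)$ rate for the squared stationarity measure of regularized cyclic coordinate minimization, assuming a twice continuously differentiable coupling term and bounded iterates. We show that the same algorithm has the same rate for nonsmooth coupling terms. A quadratic upper bound suffices, and smoothness is needed only along the blocks that carry a separable term. The rate holds for a stronger stationarity measure, and the analysis extends to upper bounds with an arbitrary modulus. For problems with $N$ blocks, no separable term, upper curvature $L$, regularization $M$ and initial gap $\Delta$, we determine the worst case for large $K$: it is $(2/\pi^2+\mathcal O(N^{-1/2}))N^2(L+M)^2\Delta/(MK)$. Examples show that neither structural assumption can be dropped and that the result is false for coordinate gradient steps. As an application we treat matrix factorization with a vector quantization penalty.
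\end{abstract}

\section{Introduction}
\noindent Objectives in clustering, quantization and robust estimation often contain a minimum of smooth functions, such as the squared distance to a codebook or a truncated loss. Such terms are neither differentiable nor separable. Coordinate methods are attractive for these problems because their small subproblems can often be solved globally. However, the complexity theory of cyclic coordinate methods has been developed for smooth coupling terms.

\medskip
\noindent The known results can be grouped by the regularity of the coupling term $f$. When $\nabla f$ is Lipschitz, globally or on bounded sets, rates for cyclic methods are given in \cite{BT} for convex problems and in \cite{JLMZ,CSWD,KL} for nonconvex ones. Convergence under the Kurdyka--\L{}ojasiewicz (KL) property is proved in \cite{ABRS,ABS,BST}. Recent work covers adaptive steps \cite{Ser} and H\"older continuous gradients \cite{Hol}. Theorem~1 of Lupu et al.\ \cite{LSFN} belongs to this group. It states that, for $f\in C^2$ and bounded iterates, regularized cyclic coordinate minimization (RCCM) applied to $F=f+g$ satisfies
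\begin{equation}\label{eq:old}
\min_{k=0:K}\dist(0,\partial F(x_{k+1}))^2\le \frac{2C^2(F(x_0)-F^*)}{M_{\min}(K+1)} .
\end{equation}
A cyclic method tests each block at a different point, and the usual proofs bring these tests to a common point through the continuity of $\nabla f$.

When $f$ is nonsmooth and nonseparable, asymptotic results for cyclic minimization are available under regularity conditions \cite{Tseng}. For differences of convex functions, linearizing the concave part generally yields only a weak form of criticality, and the methods of \cite{PRA,BH} were designed to reach directional stationarity. Rates for coordinate methods on such problems are known when the block is drawn at random \cite{Yuan,MHSY}. Random selection avoids the difficulty above, since in expectation all blocks are tested at the same point. We are not aware of an analogue of \eqref{eq:old} for the cyclic method with a nonsmooth coupling term.

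\medskip
\noindent\textit{Contributions.} We prove such an analogue without changing the algorithm. Two known facts motivate the argument. A semiconcave function is differentiable wherever a smooth function touches it from below \cite{CS}. Also, stationarity of a smooth function minus a convex one can be checked along a positive spanning set of directions \cite{BH}. Both facts concern a single point. We obtain a quantitative version in which every block is tested at its own point. Our results are the following:
\begin{itemize}
\item The rate \eqref{eq:old} holds if $f$ has a quadratic upper bound and is smooth along the blocks with $g_i\not\equiv0$. It holds for the descent slope, which dominates $\dist(0,\partial F)$, and all limit points are Fr\'echet stationary. General moduli are allowed, and global assumptions make boundedness of the iterates unnecessary (Theorem~\ref{thm:main}). The KL rates of \cite{LSFN} extend as well (Theorem~\ref{thm:kl}).
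\item For $g=0$ we prove upper and lower bounds that match in all parameters, including the leading constant $2/\pi^2$ as $N\to\infty$ (Theorem~\ref{thm:sharp}).
\item On the same class, cyclic gradient steps can keep the gradient norm at least one forever (Example~\ref{ex:palm}). Thus exact block minimization has a provable advantage over the linearized updates of \cite{BST}.
\end{itemize}

\medskip
\noindent\textit{Notations.} As in \cite{LSFN}, we write $x=\sum_{i=1}^N E_ix^{(i)}\in\mathbb R^n$, where $E_i$ embeds the $i$th block, and $\nabla_{(i)}f$ is the corresponding partial gradient. We set $|x|_1=\sum_i\|x^{(i)}\|$, so that $\|x\|\le|x|_1\le\sqrt N\|x\|$. The closed ball is $B(x,r)$, with $B(x,\infty)=\mathbb R^n$, and $\partial F$ is the limiting subdifferential. The \emph{descent slope} of a lower semicontinuous function $F$ at $x\in\operatorname{dom}F$ is
\[
|\nabla F|(x)=\limsup_{w\to x,\ w\ne x}\frac{\max\{F(x)-F(w),0\}}{\|w-x\|}.
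\]
It vanishes exactly at Fr\'echet stationary points, and
\begin{equation}\label{eq:slope}
\dist(0,\partial F(x))\le|\nabla F|(x).
\end{equation}
Indeed, if $\epsilon>|\nabla F|(x)$, then $x$ is a local minimizer of $F+\epsilon\|\cdot-x\|$. Fermat's rule and the sum rule with a Lipschitz summand \cite[10.1, 10.10]{RW} then give $0\in\partial F(x)+B(0,\epsilon)$. The inequality can be strict: for $F(x)=\min\{0,x\}$ at $x=0$ it reads $0\le1$.

\medskip
\noindent\textit{Content.} Section~II contains the assumptions, the convergence analysis, the lower bound and the counterexamples. Section~III applies the results to a factorization problem.

\section{Regularized coordinate minimization for nonsmooth composite optimization}

\subsection{Problem formulation}
\noindent The problem under study is
\begin{equation}\label{eq:prob}
F^*=\inf_{x\in\mathbb R^n}F(x),\qquad F=f+g,\qquad g(x)=\sum_{i=1}^Ng_i(x^{(i)}).
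\end{equation}

\begin{assum}\label{a1}
The function $f:\mathbb R^n\to\mathbb R$ is continuous, every $g_i$ is proper and lower semicontinuous, and $F^*>-\infty$.
\end{assum}

\noindent A \emph{modulus} is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The next assumption refers to a set $\Omega\subseteq\mathbb R^n$ and a modulus $\omega$.

\begin{assum}\label{a2}
(i) For every $x\in\Omega$ there is a vector $a$, called a supergradient of $f$ at $x$, such that
\begin{equation}\label{eq:upper}
f(y)\le f(x)+\langle a,y-x\rangle+\|y-x\|\,\omega(\|y-x\|)\qquad\forall y\in\Omega.
\end{equation}
(ii) For every block with $g_i\not\equiv0$, the partial gradient $\nabla_{(i)}f$ exists on $\Omega$ and
\[
|f(x+E_it)-f(x)-\langle\nabla_{(i)}f(x),t\rangle|\le\|t\|\,\omega(\|t\|)\qquad\text{whenever }x,\ x+E_it\in\Omega .
\]
\end{assum}

\noindent If $f\in C^2$, both parts hold on every ball of finite radius with $\omega(t)=Lt/2$, where $L$ bounds the Hessian on that ball. If $f\in C^1$, they hold with the modulus of continuity of $\nabla f$. In these two cases $g$ is unrestricted.

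Part (i) is a semiconcavity condition \cite{CS} and admits many nonsmooth functions. Every finite concave function satisfies it with $\omega=0$. It is preserved by sums, whose moduli add, and by attained minima of functions with a common modulus. For example, $\frac12\dist(\cdot,\mathcal C)^2$ satisfies it on $\mathbb R^n$ with $\omega(t)=t/2$, for every nonempty closed set $\mathcal C$. A continuous $g_i$ that satisfies \eqref{eq:upper} can be moved into $f$, after which part (ii) imposes nothing on its block.

\subsection{Regularized coordinate minimization algorithm}
\noindent We use the RCCM algorithm of \cite{LSFN}, a proximal Gauss--Seidel method (see also \cite{ABRS,ABS}). Fix $M_1,\dots,M_N>0$ and $x_0\in\operatorname{dom}g$. Sweep $k\ge0$ starts at $x_{k,0}=x_k$ and computes, for $i=1:N$,
\begin{equation}\label{eq:alg}
z_k^{(i)}\in\argmin_{t}\ F(x_{k,i-1}+E_it)+\frac{M_i}2\|t\|^2,\qquad x_{k,i}=x_{k,i-1}+E_iz_k^{(i)}.
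\end{equation}
It ends at $x_{k+1}=x_{k,N}=x_k+z_k$. By Assumption~\ref{a1} each subproblem is proper, lower semicontinuous and coercive, so it has a global minimizer. Any such minimizer may be chosen. We denote by $M_{\min}$ and $M_{\max}$ the extreme values of the $M_i$, and set
\[
\Delta=F(x_0)-F^*,\qquad D=\sqrt{2\Delta/M_{\min}},\qquad \bar\omega(t)=\omega(t)+\tfrac12M_{\max}t .
\]

\subsection{Convergence analysis of RCCM algorithm}
\noindent We start with the standard descent estimate \cite{ABRS,LSFN}, which uses no smoothness.

\begin{lem}\label{l1}
Under Assumption~\ref{a1}, $F(x_{k+1})\le F(x_k)-\frac{M_{\min}}2\|z_k\|^2$ for all $k$, and $\sum_{k\ge0}\|z_k\|^2\le D^2$.
\end{lem}
\begin{proof}
Compare the minimizer in \eqref{eq:alg} with $t=0$. Sum first over $i$ and then over $k$.
\end{proof}

\noindent In the next two lemmas $k$ is fixed, and we abbreviate $x=x_{k+1}$, $y_i=x_{k,i}$ and $z=z_k$. The first of them splits the optimality of each block update into separate lower bounds for $f$ and $g_i$.

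\begin{lem}\label{l2}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $y_1,\dots,y_N\in\Omega$. There is $c\in\mathbb R^n$ such that, whenever $y_i+E_it\in\Omega$,
\begin{align}
f(y_i+E_it)&\ge f(y_i)+\langle c^{(i)},t\rangle-\|t\|\,\bar\omega(\|t\|),\label{eq:lf}\\
g_i(x^{(i)}+t)&\ge g_i(x^{(i)})-\langle c^{(i)}+M_iz^{(i)},t\rangle-\|t\|\,\bar\omega(\|t\|).\label{eq:lg}
\end{align}
\end{lem}
\begin{proof}
Since $y_i^{(i)}=x^{(i)}$, global optimality in \eqref{eq:alg} gives, for all $t$,
\begin{equation}\label{eq:opt}
f(y_i+E_it)+g_i(x^{(i)}+t)\ge f(y_i)+g_i(x^{(i)})-M_i\langle z^{(i)},t\rangle-\frac{M_i}2\|t\|^2 .
\end{equation}
If $g_i\equiv0$, take $c^{(i)}=-M_iz^{(i)}$. Then \eqref{eq:lf} follows from \eqref{eq:opt}, and \eqref{eq:lg} is trivial. Otherwise take $c^{(i)}=\nabla_{(i)}f(y_i)$. The lower estimate in Assumption~\ref{a2}(ii) gives \eqref{eq:lf}. Inserting the upper estimate in \eqref{eq:opt} gives \eqref{eq:lg}.
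\end{proof}

\noindent These bounds concern only the $N$ affine subspaces visited during the sweep, most of which may miss $x$. Their convex hull, however, contains a neighborhood of $x$, and \eqref{eq:upper} carries lower bounds over to convex hulls. The following lemma makes this precise. It replaces the mean value argument of \cite[Lemma~3]{LSFN}.

\begin{lem}\label{l3}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Given $w\in\mathbb R^n$, put $\tau=|w-x|_1$ and $R=|z|_1+\tau$. If $B(x,3R)\subseteq\Omega$, then
\[
F(w)\ge F(x)-9\tau\,\bar\omega(3R).
\]
\end{lem}
\begin{proof}
We may assume $\tau>0$. All points used below lie in $B(x,3R)$. Put $\varepsilon=\bar\omega(3R)$ and
\[
u(y)=f(y)-f(x)-\langle c,y-x\rangle ,
\]
with $c$ from Lemma~\ref{l2}. By \eqref{eq:lf}, $u(y_i+E_it)\ge u(y_i)-\varepsilon\|t\|$ for $\|t\|\le2R$. The choice $t=-z^{(i)}$ gives $u(y_{i-1})\ge u(y_i)-\varepsilon\|z^{(i)}\|$. As $u(y_N)=0$, we obtain $u(y_i)\ge-\varepsilon R$ for all $i$, and hence
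\begin{equation}\label{eq:lines}
u(y_i+E_it)\ge-3\varepsilon R\qquad\text{for all }i\text{ and }\|t\|\le2R.
\end{equation}

We claim that $u(w)\ge-7\varepsilon\tau$. It is enough to consider the case $u(w)<0$. Let $a$ be a supergradient of $f$ at $w$ and put $b=a-c$. By \eqref{eq:upper},
\begin{equation}\label{eq:uw}
u(y)\le u(w)+\langle b,y-w\rangle+\varepsilon\|y-w\|\qquad\text{for }y\in\Omega,\ \|y-w\|\le3R .
\end{equation}
Let $\beta=\max_j\|b^{(j)}\|$ be attained at block $i$. Choose $t$ with $\|t\|=2R$ and $\langle b^{(i)},t\rangle=-2R\beta$, and set $y=y_i+E_it$. Since $|y_i-w|_1\le R$, we have $\|y-w\|\le3R$ and $\langle b,y-w\rangle\le\beta R-2\beta R$. Now \eqref{eq:lines} and \eqref{eq:uw} yield
\[
-3\varepsilon R\le u(y)\le-\beta R+3\varepsilon R,
\]
so $\beta\le6\varepsilon$. Applying \eqref{eq:uw} at $y=x$ gives $0\le u(w)+\beta\tau+\varepsilon\tau$, which proves the claim.

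Finally, sum \eqref{eq:lg} over $i$ with $t=(w-x)^{(i)}$. Since $M_i\|z^{(i)}\|\le M_{\max}R\le\varepsilon$, we get
\[
g(w)\ge g(x)-\langle c,w-x\rangle-2\varepsilon\tau .
\]
Adding $f(w)\ge f(x)+\langle c,w-x\rangle-7\varepsilon\tau$ completes the proof.
\end{proof}

\noindent We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumption~\ref{a1} hold. Let Assumption~\ref{a2} hold on a set $\Omega$ that contains the balls $B(x_k,3\sqrt N(D+r))$, $k\ge1$, for some $r\in(0,\infty]$. Then:

\noindent(i) For all $k\ge0$ and all $w\in B(x_{k+1},r)$,
\begin{equation}\label{eq:cert}
F(w)\ge F(x_{k+1})-9\sqrt N\,\|w-x_{k+1}\|\;\bar\omega\Big(3\sqrt N\big(\|z_k\|+\|w-x_{k+1}\|\big)\Big).
\end{equation}
(ii) We have $|\nabla F|(x_k)\to0$ and
\begin{equation}\label{eq:gen}
\min_{k=0:K}|\nabla F|(x_{k+1})\le9\sqrt N\;\bar\omega\Big(3D\sqrt{N/(K+1)}\Big).
\end{equation}
(iii) If $\omega(t)=Lt/2$ and $C=14N(L+M_{\max})$, then $|\nabla F|(x_{k+1})\le C\|z_k\|$ for all $k$, and
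\begin{equation}\label{eq:new}
\min_{k=0:K}\dist(0,\partial F(x_{k+1}))^2\le\min_{k=0:K}|\nabla F|(x_{k+1})^2\le\frac{2C^2\Delta}{M_{\min}(K+1)}.
\end{equation}
(iv) Every limit point $\bar x$ of $(x_k)$ is Fr\'echet stationary, and $F(x_k)\to F(\bar x)$.
\end{thm}
\begin{proof}
By Lemma~\ref{l1}, $\|z_k\|\le D$. Hence the number $R$ of Lemma~\ref{l3} satisfies
\[
R\le\sqrt N\big(\|z_k\|+\|w-x_{k+1}\|\big)\le\sqrt N(D+r),
\]
and (i) follows from that lemma. Letting $w\to x_{k+1}$ in \eqref{eq:cert} gives
\[
|\nabla F|(x_{k+1})\le9\sqrt N\,\bar\omega(3\sqrt N\|z_k\|).
\]
Lemma~\ref{l1} shows that $z_k\to0$ and $\min_{k=0:K}\|z_k\|^2\le D^2/(K+1)$. Together with \eqref{eq:slope}, this proves (ii) and (iii).

For (iv), let $F_\infty=\lim_kF(x_k)$. Passing to the limit in \eqref{eq:cert} along a subsequence that converges to $\bar x$, we get
\[
F(w)\ge F_\infty-9\sqrt N\,\|w-\bar x\|\,\bar\omega(3\sqrt N\|w-\bar x\|)\qquad\text{for }\|w-\bar x\|<r .
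\]
The choice $w=\bar x$ and lower semicontinuity give $F(\bar x)=F_\infty$. The same inequality then shows that $|\nabla F|(\bar x)=0$.
\end{proof}

\begin{remark}
(i) If $f\in C^2$ and the iterates are bounded, take for $\Omega$ a large ball. Thus Theorem~\ref{thm:main} covers every instance of \cite[Theorem~1]{LSFN}, with a different constant $C$. If $\Omega=\mathbb R^n$, the iterates need not be bounded.

(ii) At an isolated point of $\operatorname{dom}g$ we have $\partial F=\mathbb R^n$, so \eqref{eq:old} gives no information when all variables are integers. Inequality \eqref{eq:cert} still compares $x_{k+1}$ with other feasible points.

(iii) If $\Omega=\mathbb R^n$ and $\omega(t)=Lt^\nu$ with $0<\nu\le1$, the choice $M_i=(K+1)^{(1-\nu)/(1+\nu)}$ makes the right side of \eqref{eq:gen} of order $K^{-\nu/(1+\nu)}$.
\end{remark}

\noindent Part (iii) of Theorem~\ref{thm:main} is the relative error condition used in KL analyses. Consequently \cite[Theorem~2]{LSFN} also extends to our setting.

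\begin{thm}\label{thm:kl}
In the setting of Theorem~\ref{thm:main}(iii), let the iterates be bounded and let $F$ have the KL property at every point of $\operatorname{dom}\partial F$, as semi-algebraic functions do. Then $\sum_k\|z_k\|<\infty$, and $x_k$ converges to a Fr\'echet stationary point $\bar x$. Suppose also that, for some $q>1$ and $\sigma_q>0$,
\[
F(x)-F(\bar x)\le\sigma_q\dist(0,\partial F(x))^q
\]
whenever $(x,F(x))$ is close to $(\bar x,F(\bar x))$. Then, for large $k$, the residuals $\Delta_k=F(x_k)-F(\bar x)$ satisfy
\begin{equation}\label{eq:rec}
\Delta_{k+1}+\frac{M_{\min}}{2C^2}\Big(\frac{\Delta_{k+1}}{\sigma_q}\Big)^{2/q}\le\Delta_k .
\end{equation}
\end{thm}
\begin{proof}
By \cite[Theorem~2.9]{ABS}, a sequence has finite length if three conditions hold. First, $F$ decreases at each step by at least a fixed positive multiple of $\|z_k\|^2$. Second, $\partial F(x_{k+1})$ contains a vector of norm at most a fixed multiple of $\|z_k\|$. Third, $(x_k,F(x_k))$ has a limit point $(\bar x,F(\bar x))$ such that $F$ has the KL property at $\bar x$. These follow from Lemma~\ref{l1}, Theorem~\ref{thm:main}(iii) with \eqref{eq:slope}, and Theorem~\ref{thm:main}(iv), respectively. For large $k$ we have $\Delta_{k+1}\le\sigma_q(C\|z_k\|)^q$. Inserting this in Lemma~\ref{l1} gives \eqref{eq:rec}.
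\end{proof}

\noindent Recursion \eqref{eq:rec} is the one obtained in \cite{LSFN}. It gives $\Delta_k=\mathcal O(k^{-q/(2-q)})$ for $q<2$, linear convergence for $q=2$, and superlinear convergence for $q>2$.

\subsection{The sharp worst-case constant}
\noindent If $\nabla f$ is $L$-Lipschitz, the classical argument gives \eqref{eq:old} with $C=\sqrt NL+M_{\max}$, which is smaller than our constant. The next theorem shows that the order $N(L+M)$ is unavoidable under a one-sided bound. It also identifies the leading coefficient.

\begin{thm}\label{thm:sharp}
Let $L,M>0$, $g\equiv0$ and $M_i=M$ for all $i$. Consider the functions $f$ that satisfy Assumptions~\ref{a1} and~\ref{a2} with $\Omega=\mathbb R^n$ and $\omega(t)=Lt/2$.

\noindent(a) For every such $f$ and every $K\ge1$,
\[
\min_{k=1:K}|\nabla f|(x_k)^2\le2\Big(\frac N\pi+2\sqrt N\Big)^2\frac{(L+M)^2\Delta}{MK}.
\]
(b) There is an absolute constant $c_0$ with the following property. For $N\ge4$ and all $K\ge K_0(N,L,M)$, there are a coercive $f$ in this class, with $N$ scalar blocks, and a point $x_0$ such that the first $K$ sweeps are uniquely determined, $f$ is $C^1$ near $x_1,\dots,x_K$, and
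\[
\min_{k=1:K}\|\nabla f(x_k)\|^2\ge\Big(1-\frac{c_0}{\sqrt N}\Big)\frac{2N^2}{\pi^2}\,\frac{(L+M)^2\Delta}{MK},\qquad\Delta>0.
\]
\end{thm}

\begin{proof}[Proof of (a)]
Put $\Lambda=L+M$ and $\delta_k=f(x_k)-f(x_{k+1})$, and fix $k\ge1$.

\emph{A quadratic majorant.} A supergradient $a_w$ at $w$ satisfies
\[
f(x_k)-f(w)\le\|a_w\|\|x_k-w\|+\tfrac L2\|x_k-w\|^2 .
\]
Minimizing the right side of \eqref{eq:upper} also gives $\|a_w\|^2\le2L(f(w)-F^*)$. Take points $w\to x_k$ that realize the slope, and pass to a subsequence along which $a_w$ converges. By continuity of $f$, the limit $a_k$ is a supergradient at $x_k$, and $|\nabla f|(x_k)\le\|a_k\|$. Define
\[
Q(y)=f(x_k)+\langle a_k,y-x_k\rangle+\tfrac L2\|y-x_k\|^2,\qquad \rho(y)=\sqrt{2(Q(y)-f(y))/\Lambda}.
\]
Then $\rho(x_k)=0$.

\emph{One block update.} Consider any update $y\mapsto y'=y+E_is$ of the algorithm, and let $e=f(y)-f(y')-\frac M2\|s\|^2\ge0$. The quadratic
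\[
P(t)=Q(y+E_it)+\tfrac M2\|t\|^2-f(y')-\tfrac M2\|s\|^2
\]
has Hessian $\Lambda I$. It is nonnegative, because $Q\ge f$ and $s$ solves \eqref{eq:alg}. Hence $P(t)=\frac\Lambda2(\|t-t_*\|^2+h^2)$ for some $t_*$ and $h$. Therefore $\phi=\sqrt{2P/\Lambda}$ is $1$-Lipschitz and $\|\nabla P\|\le\Lambda\phi$. Moreover,
\begin{equation}\label{eq:phi}
\phi(0)=\sqrt{\rho(y)^2+2e/\Lambda},\qquad\phi(s)=\rho(y').
\end{equation}

\emph{The sweep that ends at $x_k$.} By \eqref{eq:phi}, $\rho(y)\le\rho(y')+\|s\|$. Going backwards from $x_k$, we get $\rho(x_{k-1,i})\le\sum_{j>i}\|z_{k-1}^{(j)}\|$. For the $i$th update, block $i$ of $y'$ equals $x_k^{(i)}$, so $\nabla P(s)=a_k^{(i)}+Ms$. As $M\le\Lambda$, it follows that
\begin{equation}\label{eq:back}
\|a_k^{(i)}\|\le\Lambda\sum_{j\ge i}\|z_{k-1}^{(j)}\|.
\end{equation}

\emph{The sweep that starts at $x_k$.} Let $e_i$ and $\phi_i$ be the values of $e$ and $\phi(0)$ for its $i$th update. By \eqref{eq:phi},
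\[
\phi_1^2=2e_1/\Lambda,\qquad\phi_{i+1}^2\le(\phi_i+\|z_k^{(i)}\|)^2+2e_{i+1}/\Lambda .
\]
Induction and the triangle inequality in $\mathbb R^2$ give
\[
\phi_i\le\sum_{j<i}\|z_k^{(j)}\|+\Big(\frac2\Lambda\sum_{j\le i}e_j\Big)^{1/2}.
\]
In this sweep $\nabla P(0)=a_k^{(i)}$ and $\sum_je_j\le\delta_k$. Hence
\begin{equation}\label{eq:forw}
\|a_k^{(i)}\|\le\Lambda\sum_{j\le i}\|z_k^{(j)}\|+\Lambda\sqrt{2\delta_k/M}.
\end{equation}

\emph{Summation.} The discrete Wirtinger inequality \cite{FTT} states that the map $(\alpha_j)\mapsto(\sum_{j\le i}\alpha_j)_i$ on $\mathbb R^m$ has norm $1/(2\sin\frac\pi{4m+2})$. For $m\le(N+1)/2$ this is at most $N/\pi+1$, since $1/\sin\theta\le1/\theta+1-2/\pi$ on $(0,\pi/2]$. Use \eqref{eq:forw} for $i\le N/2$ and \eqref{eq:back} for $i>N/2$. Each block $z_l^{(j)}$ then enters the estimate of at most one $a_k$. By Minkowski's inequality, Lemma~\ref{l1} and $\sum_k\delta_k\le\Delta$,
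\[
\Big(\sum_{k\ge1}\|a_k\|^2\Big)^{1/2}\le\Lambda\Big(\frac N\pi+1\Big)D+\Lambda\sqrt{\frac N2}\,D\le\Lambda\Big(\frac N\pi+2\sqrt N\Big)D .
\]
Since $D^2=2\Delta/M$, this proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
\emph{The trajectory.} Put $m=N-2$, $H=N^{1/4}$, $\kappa=H^2/(H^2+1)$ and $\zeta=1/N$. Let $h_0=h_N=p_0=p_N=0$ and
\[
h_j=\frac m\pi\sin\frac{\pi(j-1)}m,\qquad p_j=H+h_j\qquad(j=1:N-1).
\]
For $j=1:N$ set
\[
s_j=p_j-p_{j-1},\qquad\bar h_j=\tfrac12(h_{j-1}+h_j),\qquad b_j=\kappa L\bar h_j .
\]
Then $s_1=H$, $s_N=-H$ and $b_1=b_N=0$. For $1<j<N$ we have $s_j=h_j-h_{j-1}\in[-1,1]$. We will force the iterates
\[
x_k=ks,\qquad x_{k,j}=ks+\sum_{l\le j}E_ls_l .
\]
By telescoping, $\langle\mathbf 1,x_{k,j}\rangle=p_j$ and $\langle b,x_{k,j}\rangle=\frac{\kappa L}2h_j^2$, where $\mathbf 1$ is the vector of ones. Let
\[
\mathcal X=\{x_0,\dots,x_K\},\qquad\mathcal Y=\{x_{k,j}:0\le k<K,\ 1\le j<N\}.
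\]
These sets are disjoint, since the first and last coordinates add up to $0$ on $\mathcal X$ and to $H$ on $\mathcal Y$.

\emph{The function.} Let $\psi(\xi)=\min_{|v|\le2N}(v^2/2-v\xi)$. This function is concave, Lipschitz and $C^1$. It satisfies $\psi(\xi)\ge-\xi^2/2$, with equality for $|\xi|\le2N$ and in particular at every $p_j$. Define $f=f_0+f_1$ by
\begin{align*}
f_0(y)&=(1-\zeta)M\Big(\psi(\langle\mathbf 1,y\rangle)+\sum_{j=1}^Np_{j-1}y^{(j)}\Big)-\zeta M\langle s,y\rangle,\\
f_1(y)&=\min\Big\{\tfrac L2\dist(y,\mathcal Y)^2,\ \langle b,y\rangle+\tfrac L2\dist(y,\mathcal X)^2\Big\}.
\end{align*}
The function $f_0$ is concave, and $f_1$ is a finite minimum of quadratics with Hessian $LI$. So \eqref{eq:upper} holds on $\mathbb R^N$ with $\omega(t)=Lt/2$.

\emph{The term $f_1$ is nonnegative on every line $x_{k,j-1}+E_j\mathbb R$.} For $j\in\{1,N\}$ we have $\langle b,y\rangle=0$ on the line. For $1<j<N$ write $y=x_{k,j-1}+E_j(s_j/2+t)$. Then
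\[
\langle b,y\rangle=\frac{\kappa L}2\Big(\frac{h_{j-1}^2+h_j^2}2+2\bar h_jt\Big)\ge\frac{\kappa L}2\big(\bar h_j^2+2\bar h_jt\big).
\]
Given $x_l\in\mathcal X$, put $\lambda=k-l+\frac12$. Keeping only the coordinates $1$, $N$ and $j$, we find
\[
\|y-x_l\|^2\ge H^2(\lambda+\tfrac12)^2+H^2(\lambda-\tfrac12)^2+(\lambda s_j+t)^2\ge H^2\lambda^2+(\lambda s_j+t)^2\ge\kappa t^2 .
\]
The last step is the Cauchy--Schwarz inequality with $|s_j|\le1$. Hence the second entry in the definition of $f_1$ is at least $\frac{\kappa L}2(\bar h_j+t)^2\ge0$, as claimed. It follows that $f_1=0$ on $\mathcal X\cup\mathcal Y$. Near $x_k\in\mathcal X$ we have $f_1(y)=\langle b,y\rangle+\frac L2\|y-x_k\|^2$.

\emph{RCCM follows the trajectory.} For $k<K$, the properties of $\psi$ and $f_1$ give
\begin{align*}
f(x_{k,j-1}+E_jt)+\tfrac M2t^2-f(x_{k,j-1})
&\ge-(1-\zeta)\tfrac M2t^2-\zeta Ms_jt+\tfrac M2t^2\\
&=\tfrac{\zeta M}2\big((t-s_j)^2-s_j^2\big),
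\end{align*}
with equality at $t=s_j$. So $s_j$ is the unique solution of \eqref{eq:alg}. Each of the first $K$ sweeps decreases $f$ by $\delta=\frac{(1+\zeta)M}2\|s\|^2$.

\emph{Estimates.} For $1<j<N$ put $\theta_j=\pi(j-\frac32)/m$. Then
\[
\bar h_j=\frac m\pi\cos\frac\pi{2m}\,\sin\theta_j,\qquad s_j=\frac{2m}\pi\sin\frac\pi{2m}\,\cos\theta_j,\qquad\sum_j\sin^2\theta_j=\sum_j\cos^2\theta_j=\frac m2 .
\]
For these $j$ and $k\le K$, the $j$th entry of $\nabla f(x_k)$ is $(1-\zeta)Mp_{j-1}-\zeta Ms_j+b_j$. It is at least $\kappa(L+M)\bar h_j$, because $p_{j-1}\ge\bar h_j+H-\frac12$, $(1-\zeta)(H-\frac12)\ge\zeta$ and $1-\zeta\ge\kappa$. Therefore
\begin{equation}\label{eq:lb}
\|\nabla f(x_k)\|^2\ge\kappa^2(L+M)^2\frac{m^3}{2\pi^2}\cos^2\frac\pi{2m},\qquad\delta\le\frac{(1+\zeta)M}4\big(m+4\sqrt N\big).
\end{equation}

It remains to bound $\Delta$. Let $G$ be the sum of $\|b\|$ and the Lipschitz constant of $f_0$. It does not depend on $K$. Since $\langle b,\cdot\rangle=0$ on $\mathcal X$,
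\[
f(y)\ge\min_{v\in\mathcal X\cup\mathcal Y}\Big\{f(v)-G\|y-v\|+\tfrac L2\|y-v\|^2\Big\}\ge f(x_K)-\frac{G^2}{2L}.
\]
Thus $f$ is coercive and $0<\Delta\le K\delta+G^2/(2L)$. For $K\ge K_0=NG^2/(2L\delta)$ we get $\Delta\le(1+\zeta)K\delta$. Combining this with \eqref{eq:lb} and $\kappa\ge1-N^{-1/2}$ proves (b).
\end{proof}

\noindent The leading term in Theorem~\ref{thm:sharp} is smallest for $M=L$, where it equals $8N^2L\Delta/(\pi^2K)$.

\subsection{Role of the assumptions and of exact minimization}
\noindent Assumption~\ref{a2}(i) cannot be dropped, for the classical reason that coordinate methods stall at convex kinks. For instance, with $g=0$ and $f(u,w)=2|u-w|+\frac12(u+w-1)^2$, RCCM stays at the nonstationary point $(0,0)$. The next example shows that no uniform rate holds without Assumption~\ref{a2}(ii).

\begin{exam}
Fix $K$, let $M_i=M$, and let $0<\eta\le1/(2M)$. The blocks are $u\in\mathbb R^2$, $v\in\mathbb R$ and $w\in\mathbb R^2$, in this order. Put $q_l=\eta(2l,(-1)^l/2)$ for $l=0:K$. Let $g_1=g_3$ equal $-4M\eta^2l$ at $q_l$ and $+\infty$ elsewhere, and let $g_2$ be the indicator function of $[0,\eta/2]$. Take the concave, $\sqrt3$-Lipschitz function
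\[
f(u,v,w)=\min\{0,\ \eta-M\eta^2-|u_2+w_2|-v\}.
\]
We claim that $x_0=(q_0,0,q_0)$ leads to $x_k=(q_k,0,q_k)$ for all $k\le K$.

A move from $q_k$ to $q_{k+j}$ changes the separable term plus the regularization by $-\frac32M\eta^2$ if $j=1$. For any other $j$ the change is at least $M\eta^2(2j^2-4j)\ge0$. At feasible points with $v=0$, the function $f$ takes only the values $0$ and $-M\eta^2$. So the updates of $u$ and $w$ both select $j=1$. When $v$ is updated, $u_2+w_2=0$. Hence $f=0$ for all feasible $v$, and $v$ stays at $0$. This proves the claim.

Near $x_k$, the function $F$ equals a constant minus $v$ on its domain. Thus $\dist(0,\partial F(x_k))=1$ for all $k\le K$, although $\Delta$ and the diameter of $\operatorname{dom}g$ tend to zero with $\eta$.
\end{exam}

\noindent Lemma~\ref{l2} uses global optimality of the block updates. If they are replaced by gradient steps, as in \cite{BST}, the conclusion of Theorem~\ref{thm:main} can fail.

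\begin{exam}\label{ex:palm}
Fix a step size $\alpha\in(0,1)$, let $g=0$, and consider the three scalar blocks of
\[
f(u,v,w)=\tfrac12(u^2+v^2+w^2)+\min\big\{0,\ (u-w)^2-\tfrac{\alpha^2}4w^2-v\big\}.
\]
This function is coercive and semi-algebraic. It satisfies \eqref{eq:upper} on $\mathbb R^3$ with $\omega(t)=5t/2$, for every $\alpha$.

At $(t,0,t)$ with $t>0$, only the second entry of the minimum is active, so $\partial_uf=t$ and $\partial_vf=-1$. The gradient step in $u$ leads to $((1-\alpha)t,0,t)$. There only the first entry is active, so $v$ stays at $0$ and $w$ becomes $(1-\alpha)t$. Starting from $(1,0,1)$, the cyclic gradient method therefore generates $x_k=(1-\alpha)^k(1,0,1)$. It only visits points where $f$ is differentiable, yet $\|\nabla f(x_k)\|\ge1$ for all $k$. Its limit is not Fr\'echet stationary, since $f(0,v,0)=v^2/2-v$ for $v\ge0$.
\end{exam}

\section{Vector quantized matrix factorization using RCCM algorithm}
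\noindent In \cite{LSFN} both factors of an approximation $Y\approx UV^T$ are quantized entry by entry. We keep the integer factor $U$, and instead draw each row of $V$ towards a finite nonempty codebook $\mathcal C\subset\mathbb R^d$. For $Y\in\mathbb R^{m\times p}$, integers $\alpha<\beta$ and a weight $\gamma>0$, the problem is
\begin{equation}\label{eq:vq}
\min_{U\in(\mathbb Z\cap[\alpha,\beta])^{m\times d},\ V\in\mathbb R^{p\times d}}\ \frac12\|Y-UV^T\|_F^2+\frac\gamma2\sum_{q=1}^p\dist(V_{q,:},\mathcal C)^2 .
\end{equation}
The $N=2d$ blocks are the columns $u^{(j)}$ of $U$ and $v^{(j)}$ of $V$. In general the penalty is nondifferentiable and couples the columns of $V$, so it fits neither term of the model in \cite{LSFN}.

The subproblems \eqref{eq:alg} have explicit solutions. Take $M_i=M$, and let $A=Y-\sum_{l\ne j}u^{(l)}(v^{(l)})^T$ be formed from the current columns. As in \cite{LSFN}, the new $u^{(j)}$ is obtained by rounding the entries of
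\[
\frac{Mu^{(j)}+Av^{(j)}}{M+\|v^{(j)}\|^2}
\]
to nearest integers in $[\alpha,\beta]$. To update $v^{(j)}$, put $\theta=M+\|u^{(j)}\|^2$ and $\hat v=(Mv^{(j)}+A^Tu^{(j)})/\theta$. The subproblem splits over the rows $q$ into
\[
\min_{t\in\mathbb R,\ c\in\mathcal C}\ \frac\theta2(t-\hat v_q)^2+\frac\gamma2(t-c_j)^2+\frac\gamma2\sum_{l\ne j}(V_{ql}-c_l)^2 .
\]
Minimizing first over $t$ gives the global solution
\[
c^*\in\argmin_{c\in\mathcal C}\ \frac\theta{\theta+\gamma}(\hat v_q-c_j)^2+\sum_{l\ne j}(V_{ql}-c_l)^2,\qquad V_{qj}^+=\frac{\theta\hat v_q+\gamma c_j^*}{\theta+\gamma}.
\]
Each entry thus requires one weighted search of the codebook.

\begin{remark}
The sublevel sets of \eqref{eq:vq} are bounded, hence so are the iterates. Let $L_0$ bound the Hessian of the first term on a ball $\Omega$ as in Theorem~\ref{thm:main}. Assumption~\ref{a2}(i) holds with $\omega(t)=(L_0+\gamma)t/2$. Part (ii) holds because the penalty does not depend on $U$ and the columns of $V$ are unconstrained. The objective is also semi-algebraic. Therefore, for every $M>0$ and every feasible starting point, the rate \eqref{eq:new} holds with $C=28d(L_0+\gamma+M)$, and the whole sequence converges to a Fr\'echet stationary point of \eqref{eq:vq}.
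\end{remark}

\section{Conclusions}
\noindent The $\mathcal O(1/K)$ rate and the KL rates of RCCM do not require a differentiable coupling term. A quadratic upper bound is enough, provided that the blocks with a separable term see a smooth coupling. Without that proviso no uniform rate holds, and with gradient steps in place of exact minimization the gradient norm need not tend to zero. For $g=0$ the worst-case constant is asymptotically $2N^2(L+M)^2/(\pi^2M)$. We have not determined the exact constant for fixed $N$ or for general $g$, and we have not tested model \eqref{eq:vq} numerically.

\end{document}
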